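\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{{\rm E}}
\renewcommand{\P}{{\rm P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\q}{\mathbf q}

\begin{document}
\title[Exact convergence rate of quaternion matrices]{The exact convergence rate of the spectral distributions of large random quaternion self-dual Hermitian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we determine how far the rates $O_p(n^{-2/5})$ and $O_{a.s.}(n^{-2/5+\eta})$ of Yin and Bai can be improved. The entries are independent and centered, with unit variance and bounded $(4+\varepsilon)$th moments off the diagonal, and bounded $(2+\varepsilon)$th moments on it. The covariance of the four components may vary arbitrarily with the entry and with $n$. We show that the Kolmogorov distance between the spectral distribution and the semicircular law is $(\kappa_n+o_p(1))\log n/(\pi n)$. Here $\kappa_n\in[1/\sqrt2,\sqrt2]$ is an explicit function of the distances from the ensemble to the real and the complex ones. Thus no such ensemble beats the GSE to leading order, and every constant in the interval occurs. We also find the exponent of the upper tail and the best almost sure constant for triangular arrays.
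\end{abstract}
\maketitle

\section{Introduction and Main results}

Hermitian random matrices come in three classical types: orthogonal, unitary and symplectic. Their entries are real numbers, complex numbers and quaternions, with $\beta=1,2,4$ real components. A theorem on quaternion matrices that prescribes only the total variance of each entry covers all three types, and a large family of mixtures as well. The convergence theorem of Yin and Bai \cite{YB} is of this kind. Our aim is to find the true rate, with its constant, for every ensemble that it covers.

We first fix the terminology. The quaternions $\mathbb H$ are the real linear combinations of $\mb I_2$ and
\[
\mb i_1=\begin{pmatrix}i&0\\0&-i\end{pmatrix},\quad
\mb i_2=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad
\mb i_3=\begin{pmatrix}0&i\\i&0\end{pmatrix}.
\]
The conjugate $\bar y$ is the adjoint matrix, and $y\bar y=|y|^2\mb I_2$. Inside $\mathbb H$ we write $\R=\R\mb I_2$ and $\CC=\R+\R\mb i_1$. A quaternion matrix $(y_{jk})_{n\times n}$ is self-dual Hermitian if $y_{kj}=\bar y_{jk}$. It is then a complex Hermitian matrix of order $2n$. Let $F_n$ be the empirical spectral distribution of $\mb W=n^{-1/2}(y_{jk})$, let $F$ be the semicircular law on $[-2,2]$, and put
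\[
\|F_n-F\|_d=\sup_x|F_n(x)-F(x)|,\qquad T_n=\pi n\|F_n-F\|_d .
\]

For real and complex Wigner matrices, the study of rates began with Bai \cite{Bai}. G\"otze and Tikhomirov \cite{GT} obtained $\|\E F_n-F\|_d=O(n^{-1})$, and the rigidity theorem of Erd\H os, Yau and Yin \cite{EYY} gives $T_n\le n^\varepsilon$ with high probability. Claeys, Fahs, Lambert and Webb \cite{CFLW} proved $T_n\sim\log n$ for a class of unitary invariant ensembles containing the GUE. The closest earlier work is that of Bourgade, Lopatto and Zeitouni \cite{BLZ}. With the supremum restricted to the bulk, they obtained $\sqrt{2/\beta}\log n$ for $\beta$-ensembles, and for real or complex Wigner matrices with stretched exponential tails. Their complex entries have independent real and imaginary parts of equal variance. For complex matrices of mixed symmetry class, He \cite{He} showed that the mesoscopic variance passes from its GOE to its GUE value at a certain scale; see also Campbell \cite{Cam} on counting fluctuations in this crossover. For quaternion entries with arbitrary covariances, the semicircular law is due to Yin, Bai and Hu \cite{YBH}, and \cite{YB} gives the rates $O_p(n^{-2/5})$ and $O_{a.s.}(n^{-2/5+\eta})$.

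Our answer involves two numbers. Replacing $y_{jk}$ by $u_jy_{jk}\bar u_k$, with non-random unit quaternions $u_j$, does not change the spectrum. For $\mathbb F=\R,\CC$ we therefore set
\[
d_{\mathbb F}=\min_{|u_1|=\dots=|u_n|=1}\ \frac1{n^2}\sum_{j\ne k}\E\dist(u_jy_{jk}\bar u_k,\mathbb F)^2,
\]
and define $a=a_n$ and $b=b_n$ by
\[
n^{-a}=\max(d_\R,n^{-1}),\qquad n^{-b}=\max(d_\CC,n^{-1}).
\]
For entries of unit variance, $0\le a\le b\le1$. Put
\begin{align*}
\kappa_n&=\sqrt2\,a+(b-a)+\frac{1-b}{\sqrt2},\\
\kappa_n^*&=\begin{cases}\sqrt{1+2a+b},&2a+b\le1,\\
\sqrt{(1+b)(a+b)}+(1-b)/\sqrt2,&2a+b>1.\end{cases}
\end{align*}
Finally, let $\psi(u)=u$ for $u\le2$ and $\psi(u)=1+u^2/4$ for $u\ge2$, and set
\begin{align*}
\Lambda_n(\lambda)&=a\,\psi(\sqrt2\lambda)+(b-a)\,\psi(\lambda)+(1-b)\,\psi(\lambda/\sqrt2),\\
I_n(x)&=\sup_{\lambda\ge0}\{\lambda x-\Lambda_n(\lambda)\}.
\end{align*}

\begin{thm}\label{main}
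Let $\mb W=n^{-1/2}(y_{jk})$ be quaternion self-dual Hermitian. Assume that the $y_{jk}$, $j\le k$, whose laws may depend on $j,k,n$, are independent, and that for fixed $\gamma\in(0,1/4]$ and $M<\infty$:
\begin{itemize}
\item[(i)] $\E y_{jk}=0$ for $j\le k$;
\item[(ii)] $\E|y_{jk}|^2=1$ for $j<k$;
\item[(iii)] $\E|y_{jk}|^{4+4\gamma}\le M$ for $j<k$, and $\E|y_{jj}|^{2+2\gamma}\le M$.
\end{itemize}
Then the following statements hold.
\begin{enumerate}
\item $T_n/\log n-\kappa_n\to0$ in probability and in $L^1$.
\item For all $\varepsilon,D>0$, $\P(T_n<(\kappa_n-\varepsilon)\log n)=O(n^{-D})$. Uniformly for bounded $x$,
\[
\P(T_n>x\log n)=n^{-I_n(x)+o(1)}.
\]
\item For any joint law of the matrices of different orders, almost surely
\[
\liminf_{n\to\infty}\Big(\frac{T_n}{\log n}-\kappa_n\Big)=0,\qquad
\limsup_{n\to\infty}\Big(\frac{T_n}{\log n}-\kappa_n^*\Big)\le0 .
\]
The upper limit equals $0$ if these matrices are independent.
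\end{enumerate}
\end{thm}

\begin{remark}
The sixth and third moment conditions of \cite{YB} imply (iii). Since $\kappa_n\ge1/\sqrt2$ and $\kappa_n^*\le2$, every ensemble considered there satisfies
\[
\frac{1-o(1)}{\sqrt2\,\pi}\,\frac{\log n}n\le\|F_n-F\|_d\le\frac{2+o(1)}{\pi}\,\frac{\log n}n\qquad a.s.,
\]
and neither constant can be improved over that class. Part (1) also improves the bound $\|\E F_n-F\|_d=O(n^{-1/2})$ of \cite{YB} to $O(n^{-1}\log n)$. We do not claim that this last rate is optimal.
\end{remark}

\begin{remark}
Every pair $0\le a\le b\le1$ occurs as a limit. Choose any $\lfloor n^{2-a}/8\rfloor$ positions above the diagonal and make these entries uniform on the unit circle of $\CC$. Make $\lfloor n^{2-b}/8\rfloor$ other entries uniform on the unit sphere of $\mathbb H$, and let the rest be random signs. Whatever the $u_j$, an entry of the first kind has mean square distance at least $1/2$ from $\R$, and one of the second kind has mean square distance $1/2$ from $\CC$. Taking $u_j=1$ for the upper bounds, we get $d_\R\asymp n^{-a}$ and $d_\CC\asymp n^{-b}$.
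\end{remark}

\begin{corollary}\label{cor}
Suppose in addition that the entries above the diagonal have a common law independent of $n$. Let $\beta\in\{1,2,4\}$ be the dimension of the real algebra generated by its support. Then $\kappa_n\to\sqrt{2/\beta}$ and $\kappa_n^*\to2/\sqrt\beta$.
\end{corollary}

Theorem \ref{main} will be deduced from the asymptotics of a Laplace transform.

\begin{thm}\label{laplace}
Under the conditions of Theorem \ref{main}, there are events $\mc G_n$, with $\P(\mc G_n^c)=O(n^{-D})$ for all $D$, such that for every real $\lambda$
\[
\E\big[e^{\lambda T_n};\mc G_n\big]=n^{\Lambda_n(\lambda)+o(1)}.
\]
\end{thm}

The three terms of $\Lambda_n$ have a simple meaning. At the scale $n^{-\sigma}$ the eigenvalue count fluctuates as in the GOE if $\sigma<a$, as in the GUE if $a<\sigma<b$, and as in the GSE if $\sigma>b$. Its maximum is therefore that of a generalized random energy model \cite{Der}, or of a branching random walk with decreasing variance \cite{FZ}. An inhomogeneous branching structure was found earlier for real non-Hermitian matrices by Cipolloni and Landon \cite{CL}.

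In the proof we reveal the rows one at a time, as in the martingale method used in \cite{YB}, but move the spectral parameter at each step. This is a discrete form of the method of characteristics \cite{HL,vSW}, which was applied to products of two resolvents in \cite{CES}. Lemma \ref{spec} is a relative of the Cheeger inequality of \cite{BSS}. The comparison of smoothed maxima in Section 3 follows \cite{Cha,CCK}.

\section{Main Tools and some lemmas}

Throughout, $n$ is large and $p=2+2\gamma$. Constants depend only on $M$, $\gamma$ and explicitly fixed parameters. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-D})$ for all $D$, uniformly in its non-random parameters. Polynomially many such events may be intersected. The symbol $\tr$ denotes \emph{half} the usual trace of a $2k\times2k$ matrix, and $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. Put
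\[
B=\frac{\log n}{(\log\log n)^{1/2}},\qquad K=\frac{\log n}{(\log\log n)^{1/4}},
\]
so that $B=o(K)$, $K=o(\log n)$ and $\log n=o(B\log B)$.

Let $\mb W_k$ be the upper left $k\times k$ quaternion corner of $\mb W$. It generates a $\sigma$-field $\mc F_k$, with conditional expectation $\E_k$. Write $\theta_k=k/n$, let $m_k$ be the Stieltjes transform of the semicircular law of variance $\theta_k$, and set
\[
G_k(z)=(\mb W_k-z)^{-1},\quad s_k=n^{-1}\tr G_k,\quad \Delta_k=s_k-\theta_km_k .
\]
For a complex $\zeta$ with $h=\Im\zeta>0$, define
\begin{gather*}
z_k=-\zeta^{-1}-\theta_k\zeta,\qquad t_k=|\zeta|^{-2}-\theta_k,\qquad v_k=\Im z_k=ht_k,\\
\nu_k=(nt_k)^{-1},\qquad J_k=nh^2t_k,\\
\Omega_k=\{\zeta:\ h>0,\ 1/2\le|\zeta|\le1,\ J_k\ge K\}.
\end{gather*}
The sets $\Omega_k$ decrease with $k$. For $\zeta\in\Omega_k$ we have $m_k(z_k)=\zeta$, $t_k\le4$ and $\nu_k\le(nv_k)^{-1}=h/J_k\le1/K$. Also, for fixed $c>0$,
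\begin{gather}
|1-\theta_k\zeta^2|^2=|\zeta|^4t_k^2+4\theta_kh^2\asymp(t_k+h)^2,\label{stab}\\
\sum_{i\le k}\nu_i(t_k/t_i)^c\le C.\label{sum}
\end{gather}
Let $\mc H_k$ be the event that $|\Delta_i(z_i)|\le B/(nv_i)$ for all $i\le k$ and $\zeta\in\Omega_i$.

For $j\ne k$ define $\mc R_{jk}x=\E\,y_{jk}x\bar y_{jk}$, and let $\mc R_{jj}=0$. These are contractions of $\mathbb H$, and $\mc R_{kj}$ is the transpose of $\mc R_{jk}$. The same formula defines contractions of the space of complex $2\times2$ matrices with the norm $\|\cdot\|_{HS}$. With $\Tr$ the ordinary trace of a linear operator, put
\[
\mb R_k=n^{-1}(\mc R_{ij})_{i,j\le k},\qquad \mc C_k(w)=-\tfrac12\Tr\log(I-w\mb R_k),\quad|w|\le1 .
\]

\subsection{Some auxiliary lemmas: Part I}
The first two lemmas are variants of tools in \cite{YB,YBH}.

\begin{lemma}\label{scalar}
Let $G=\varphi(\mb W_k)$ with $\varphi:\R\to\CC$. For a quaternion column $\q=(q_l)$, the matrix $\q^*G\q$ is scalar, and so is each block $G_{ll}$. Moreover $\tr(\bar q_lG_{lm}q_m)=\tr(\bar q_mG_{ml}q_l)$.
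\end{lemma}
\begin{proof}
For real $\varphi$, $G$ is quaternion self-dual Hermitian, and a self-conjugate quaternion is real. The general case follows by linearity.
\end{proof}

We identify scalar $2\times2$ matrices with complex numbers.

\begin{lemma}\label{quad}
Let $\q=(n^{-1/2}y_{lk})_{l<k}$. For every non-random complex matrix $A$,
\[
\|\q^*A\q-\E\,\q^*A\q\|_{L^p}\le Cn^{-1}\|A\|_{HS},\qquad \E\tr\q^*A\q=n^{-1}\tr A .
\]
\end{lemma}
\begin{proof}
Martingale differences satisfy $\|\sum X_i\|_{L^p}^2\le C\sum\|X_i\|_{L^p}^2$, by the inequalities of Burkholder and Minkowski. Apply this once to the centered diagonal terms and twice to each of the two triangular sums. The identity follows from $\E\,\q\q^*=I/n$.
\end{proof}

\begin{lemma}[Freedman \cite{Fr}]\label{freed}
A real martingale starting at $0$, with increments bounded by $u$ and total conditional variance at most $u^2$, exceeds $yu$ with probability at most $(e/y)^y$. In particular, for each fixed $\varepsilon>0$, its modulus is at most $\varepsilon Bu$ w.o.p.
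\end{lemma}

\begin{lemma}[G\"artner--Ellis; Theorem 2.3.6 in \cite{DZ}]\label{GE}
Suppose that $\log\E e^{\lambda X_n}/\log n\to\Lambda(\lambda)$ for all real $\lambda$, with $\Lambda$ finite and differentiable. Then $X_n/\log n$ satisfies the large deviation principle with speed $\log n$ and rate function $\sup_\lambda\{\lambda x-\Lambda(\lambda)\}$.
\end{lemma}

\subsection{Some auxiliary lemmas: Part II}
We begin by relating $\mb R_k$ to $a$ and $b$.

\begin{lemma}\label{spec}
For $|w|\le1$ and $0\le k\le k'\le n$,
\begin{equation}\label{mono}
|\Im\mc C_k(w)|\le C,\qquad \Re\mc C_{k'}(w)\ge\Re\mc C_k(w)-C .
\end{equation}
If also $|\arg w|\le2\pi/3$ and $\tau=|1-w|+1-\theta_k+n^{-1}$, then
\begin{equation}\label{logdet}
\Re\mc C_k(w)=-\tfrac12\log\big[\tau(\tau+n^{-b})(\tau+n^{-a})^2\big]+O(1).
\end{equation}
\end{lemma}
\begin{proof}
The symmetric operator $\mb R_k$ on $\mathbb H^k$ has norm at most $(k-1)/n$. On real vectors its eigenvalues are $(k-1)/n$, once, and $-1/n$. Let $\rho_1(k)\ge\rho_2(k)\ge\cdots$ be its eigenvalues on vectors of imaginary quaternions. Their squares sum to at most $3$, so $\rho_4(k)\le\sqrt3/2$. We claim that
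\begin{equation}\label{gap}
\begin{aligned}
1-\rho_1(k)&\asymp1-\theta_k+n^{-b},\\
1-\rho_2(k)\asymp1-\rho_3(k)&\asymp1-\theta_k+n^{-a}.
\end{aligned}
\end{equation}
This is clear for $k<n/2$, so let $k\ge n/2$. With $\|x\|^2=n^{-1}\sum|x_j|^2$ on $\mathbb H^n$, put
\[
\mc E(x)=\frac1{2n^2}\sum_{j\ne l}\E|x_jy_{jl}-y_{jl}x_l|^2=(1-n^{-1})\|x\|^2-\langle x,\mb R_nx\rangle .
\]
Then $\mc E^{1/2}$ is a seminorm and $\mc E(x)\le2\|x\|^2$. If $e$ is an imaginary unit quaternion and $x_j=\bar u_jeu_j$, then
\begin{equation}\label{gauge}
|x_jy_{jl}-y_{jl}x_l|=2\dist(u_jy_{jl}\bar u_l,\R+\R e).
\end{equation}
The first $k$ coordinates of this $x$ have Rayleigh quotient at least $\theta_k-n^{-1}-2\mc E(x)$. The minimizer of $d_\CC$ gives $\mc E(x)=2d_\CC$ for $e=\mb i_1$. The minimizer of $d_\R$ gives $\mc E(x)\le2d_\R$ for every $e$. The upper bounds in \eqref{gap} follow by the min-max principle.

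By interlacing and the norm bound, it suffices to prove the lower bounds for $k=n$. For imaginary $x$ with $\|x\|=1$, let $\hat x_j=x_j/|x_j|$, taking any imaginary unit if $x_j=0$. Then
\begin{equation}\label{round}
\mc E(x)\ge\frac1{2n^2}\sum_{j,l}(|x_j|-|x_l|)^2\ge1-\frac1n\sum_j|x_j|=\frac12\|x-\hat x\|^2 .
\end{equation}
Hence $\mc E(\hat x)\le9\mc E(x)$. Each $\hat x_j$ has the form $\bar u_j\mb i_1u_j$, so the top eigenvector gives $2d_\CC\le9(1-n^{-1}-\rho_1(n))$.

Now take two top orthonormal eigenvectors $x,x'$, and let $e_2=1-n^{-1}-\rho_2(n)$. Applying \eqref{round} to $x$, $x'$ and $(x+x')/\sqrt2$ shows that $|\hat x_j+\hat x'_j|-\sqrt2$ has mean square $O(e_2)$ over $j$. So does $\langle\hat x_j,\hat x_j'\rangle$. Move $\hat x'_j$ to a nearest imaginary unit $x''_j$ orthogonal to $\hat x_j$. Then $\mc E(\hat x)+\mc E(x'')\le Ce_2$. Each orthonormal pair $(\hat x_j,x_j'')$ has the form $(\bar u_j\mb i_1u_j,\bar u_j\mb i_2u_j)$, so \eqref{gauge} gives $2d_\R\le\mc E(\hat x)+\mc E(x'')$. This proves \eqref{gap}.

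Let $\mu_i^\pm(k)$, $i\le16$, be the positive parts of the $16$ largest eigenvalues of $\pm\mb R_k$, padded with zeros. Since $\Tr\mb R_k=0$ and $\Tr\mb R_k^2\le4$,
\[
\mc C_k(w)=-\frac12\sum_{\pm}\sum_{i\le16}\log(1\mp w\mu_i^\pm(k))+O(1).
\]
Each $\mu_i^\pm(k)$ is nondecreasing in $k$, and $|1-u|\le2|1-ru|$ for $|u|\le1$ and $0\le r\le1$. This gives \eqref{mono}. If $|\arg w|\le2\pi/3$, then $|1-w\mu|\asymp|1-w|+1-\mu$ for $\mu\in[-1,1]$. Thus \eqref{gap} gives \eqref{logdet}.
\end{proof}

We now consider the $k$th step for $\zeta\in\Omega_k$, and drop the index $k$ from $t,v,\nu,J$. With $\q$ as in Lemma \ref{quad}, write
\begin{gather*}
G=G_{k-1}(z_k),\qquad s'=s_{k-1}'(z_k),\qquad\delta=s_{k-1}(z_k)-\theta_k\zeta,\\
Z=Z_k(\zeta)=\q^*G\q-s_{k-1}(z_k)-n^{-1/2}y_{kk}.
\end{gather*}
Schur's formula and Lemma \ref{scalar} give
\begin{equation}\label{schur}
G_k(z_k)=\begin{pmatrix}G&0\\0&0\end{pmatrix}+g\begin{pmatrix}G\q\\-\mb I_2\end{pmatrix}\begin{pmatrix}\q^*G&-\mb I_2\end{pmatrix},
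\end{equation}
where $-1/g=z_k+\q^*G\q-n^{-1/2}y_{kk}$. Equivalently,
\begin{equation}\label{g}
g=\frac{g_0}{1-g_0Z},\qquad g_0=\frac\zeta{1-\zeta\delta}.
\end{equation}
Put $\omega=\omega_k=h/(t+h)+t^{1/2}+(K/J)^\gamma$, so that $h/5\le\omega\le4$.

\begin{lemma}\label{step}
On $\mc H_{k-1}$, for $\zeta\in\Omega_k$,
\begin{gather}
n^{-1}\tr|G|^2\le C/t,\qquad n^{-1}\tr|G|^4\le C\omega^2/(tv^2),\label{HS}\\
\delta=\Delta_{k-1}(z_{k-1})+O(\nu)=O\big(B/(nv)\big)=o(1),\label{delta}\\
1+s'=(1-\theta_k\zeta^2)^{-1}+O\big(1+t^{-1}\sqrt{B/J}\big),\label{der}\\
\E_{k-1}Z=0,\qquad\E_{k-1}|Z|^p\le C\nu^{p/2}.\label{Z}
\end{gather}
The bounds \eqref{HS} also hold for $G_{k-1}(z)$ with $z$ on the segment $[z_{k-1},z_k]$.
\end{lemma}
\begin{proof}
We first work at $z=z_{k-1}$, with $\theta,t,v,J,s,m,\Delta$ all carrying the index $k-1$. Since $|\Delta(z)|\le Bh/J$, we have $n^{-1}\tr|G_{k-1}(z)|^2=\Im s(z)/v\le2/t$. We next show that
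\begin{equation}\label{der0}
|\Delta'(z)|\le C\big(1+t^{-1}\sqrt{B/J}\big).
\end{equation}
For $t>1$ this follows from $|s'(z)|+|m'(z)|\le3/t$. For $t\le1$, put $r=\sqrt{B/J}$ and $z^+=z+irv$. Going up a vertical line, $\Im z\,\Im m(z)$ increases and $|m(z)|$ decreases. Also $|m(z^+)-\zeta|\le rh=o(1)$ and $|\zeta|^2\ge1/2$. Thus $m(z^+)\in\Omega_{k-1}$, and $|\Delta(z^+)|\le B/(nv)$. On $[z,z^+]$ we have $|\Delta''|\le C/(tv)$. Hence $|\Delta'(z)|\le2B/(nrv^2)+Cr/t$, which gives \eqref{der0}.

Using $\theta m'(z)=(1-\theta\zeta^2)^{-1}-1$, we obtain
\begin{align*}
\frac{2v^2}n\tr|G_{k-1}(z)|^4&=\frac{\Im s(z)}v-\Re s'(z)\\
&=\frac1{1-\theta|\zeta|^2}-\Re\frac1{1-\theta\zeta^2}+O\big(1+t^{-1}\sqrt{B/J}\big).
\end{align*}
By \eqref{stab}, the explicit difference is at most $Ch^2/(t(t+h)^2)$. This proves \eqref{HS} at $z_{k-1}$.

The segment $[z_{k-1},z_k]$ has length at most $1/n=o(v)$, so distances to the eigenvalues are comparable along it. Thus \eqref{HS} holds there, and the first two derivatives of $s_{k-1}$ are $O(1/t)$ and $O(1/(tv))$. This gives \eqref{delta} and \eqref{der}. Lemma \ref{quad} gives \eqref{Z}.
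\end{proof}

\begin{lemma}\label{local}
The event $\mc H_n$ holds w.o.p.
\end{lemma}
\begin{proof}
Work on $\mc H_{k-1}$ with $\zeta\in\Omega_k$. Put $Z'=\q^*G^2\q-s'$ and
\[
\Psi=n\big(s_k(z_k)-s_{k-1}(z_k)\big)=g(1+s'+Z'),\qquad\Psi_0=g_0(1+s').
\]
Since $|1+\q^*G^2\q|\le\Im(-1/g)/v$, we always have $|\Psi|\le1/v$. Let $Y=|Z|/t+|Z'|$. By \eqref{g},
\begin{align*}
|\Psi-\Psi_0|&\le CY+Cv^{-1}1_{\{|Z|>1/4\}},\\
|\Psi-\Psi_0-g_0^2(1+s')Z-g_0Z'|&\le C|Z|Y+Cv^{-1}1_{\{|Z|>1/4\}}.
\end{align*}
Lemmas \ref{quad} and \ref{step} give $\E_{k-1}Y^2\le C\omega^2\nu/v^2$. The conditional probability of $|Z|>1/4$ is at most $C\nu^{1+\gamma}\le C\omega\nu$. Therefore
\[
\E_{k-1}\Psi=\Psi_0+O(\omega\nu/v),\qquad\E_{k-1}|\Psi-\Psi_0|^2\le C\omega\nu/v^2 .
\]
By \eqref{HS} and the Cauchy--Schwarz inequality, $|s_{k-1}''|\le C\omega/(tv)$ on $[z_{k-1},z_k]$. Abbreviating $\Delta_k(z_k)$ to $\Delta_k$, we get from Taylor's formula
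\[
n(\Delta_k-\Delta_{k-1})=\Psi-\zeta(1+s')+O(\omega\nu/v).
\]
Moreover, \eqref{delta}, \eqref{der} and $\sqrt{B/J}\le\omega\sqrt{B/K}$ give
\[
(g_0-\zeta)(1+s')=\frac{\zeta^2\Delta_{k-1}}{1-\theta_k\zeta^2}+O(|\Delta_{k-1}|)+o(B)\frac{\omega\nu}v .
\]
Set $U_k=(1-\theta_k\zeta^2)\Delta_k$ and $\chi_k=(t_k+h)/(nv_k)$, which increases with $k$. The main term cancels in the increment of $U$, and we find
\[
U_k-U_{k-1}=\eta_k+O(|U_{k-1}|/n)+o(B)\omega_k\nu_k\chi_k .
\]
Here $\eta_k$, defined as zero off $\mc H_{k-1}$, is a martingale difference with $|\eta_k|\le C\chi_k$ and $\E_{k-1}|\eta_k|^2\le C\omega_k\nu_k\chi_k^2$. Since $\chi_ih/(t_i+h)=\nu_i$, \eqref{sum} yields
\[
\sum_{i\le k}\omega_i\nu_i\chi_i\le\sum_{i\le k}\nu_i^2+\chi_k\sum_{i\le k}\nu_i\big(t_i^{1/2}+(K/J_i)^\gamma\big)\le C\chi_k .
\]
Fix $\varepsilon>0$. By Lemma \ref{freed}, w.o.p.\ $|\sum_{i\le j}\eta_i|\le\varepsilon B\chi_j$ for all $j\le k\le n$ and all $\zeta$ in an $n^{-10}$-net of $\Omega_k$. On this event and $\mc H_{k-1}$, Gronwall's inequality gives $|U_k|\le C\varepsilon B\chi_k$. For small $\varepsilon$ this means $|\Delta_k|\le B/(2nv_k)$ on the net. On $\Omega_k$, the map $\zeta\mapsto\Delta_k(z_k)$ is $Cn^2$-Lipschitz, so $\mc H_k$ holds. Induction from $\Delta_0=0$ finishes the proof.
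\end{proof}

In the next two lemmas there are two parameters $\zeta,\tilde\zeta$ of equal modulus, so $t_k$ and $\nu_k$ are common to both. We define $v_k$ and $J_k$ with $h=\min(|\Im\zeta|,|\Im\tilde\zeta|)$. A tilde marks quantities attached to $\tilde\zeta$, and parameters in the lower half-plane are handled by conjugation. Put
\[
\epsilon_k=n^{-1}+\nu_k\min(1,J_k^{-1}\log^4n)+\nu_k^{1+\gamma/2}.
\]
If $J_n\ge K$, then \eqref{sum} shows that
\begin{equation}\label{eps}
\sum_{k\le n}\epsilon_k=O(\log\log n).
\end{equation}

\begin{lemma}\label{cov}
Let $|\zeta|=|\tilde\zeta|$ and $w=\zeta\tilde\zeta$, and suppose that each parameter or its conjugate lies in $\Omega_n$. Then w.o.p., for all $k\le n$,
\[
w\,\E_{k-1}Z_k(\zeta)Z_k(\tilde\zeta)=\mc C_k(w)-\mc C_{k-1}(w)+O(\epsilon_k).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: products of two resolvents.} Let $A,\tilde A$ be non-random block diagonal matrices with $2\times2$ blocks $A_l,\tilde A_l$ of norm at most $1$, cut to the appropriate order. Put
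\[
f_k(A,\tilde A)=n^{-1}\tr\big[G_k(z_k)AG_k(\tilde z_k)\tilde A\big].
\]
We work on $\mc H_{k-1}$. By \eqref{schur},
\[
\Psi:=v^2\big(nf_k-\tr GA\tilde G\tilde A\big)=v^2\big(gP+\tilde g\tilde P+g\tilde g\tr X\tilde X\big),
\]
where
\begin{align*}
P&=\tr\q^*GA\tilde G\tilde AG\q,&X&=A_k+\q^*GA\tilde G\q,\\
\tilde P&=\tr\q^*\tilde G\tilde AGA\tilde G\q,&\tilde X&=\tilde A_k+\q^*\tilde G\tilde AG\q .
\end{align*}
The last term of \eqref{schur} has rank two and norm at most $2/v$, so $|\Psi|\le C$.

Denote the conditional means given $\mc F_{k-1}$ by $P^0,X^0,\tilde P^0,\tilde X^0$. By \eqref{HS}, $v^2P^0$, $v^2\tilde P^0$, $vX^0$ and $v\tilde X^0$ are $O(h)$. Let $\Xi$ be the conditionally centered version of $(Z,\tilde Z,v^2P,v^2\tilde P,vX,v\tilde X)$. Lemma \ref{quad} gives $\E_{k-1}|\Xi|^2\le C\nu$. By \eqref{g}, $\Psi$ is a function of $\Xi$ whose first two derivatives are bounded on $|\Xi|\le1/4$. Let $\Psi_0$ be its value at $\Xi=0$. As $\Psi$ is bounded, $\Psi-\Psi_0$ is everywhere $O(|\Xi|)$, and it differs from its linear part by $O(|\Xi|^2)$. Hence
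\[
\E_{k-1}\Psi=\Psi_0+O(\nu),\qquad\E_{k-1}|\Psi-\Psi_0|^2\le C\nu .
\]
Replacing $g_0,\tilde g_0$ by $\zeta,\tilde\zeta$ in $\Psi_0$ costs $O(hB/(nv))=O(B\nu)$. On the other hand, Taylor's formula gives
\begin{equation}\label{shift}
\frac1n\tr GA\tilde G\tilde A-f_{k-1}=-\frac{\zeta P^0+\tilde\zeta\tilde P^0}n+O\Big(\frac\nu{nv^2}\Big)=O\Big(\frac\nu v\Big).
\end{equation}
The terms $P^0,\tilde P^0$ cancel, leaving
\begin{equation}\label{ric}
f_k-f_{k-1}=\frac wn\tr X^0\tilde X^0+\frac{\eta_k+O(B\nu)}{nv^2}.
\end{equation}
Here $\eta_k$, defined as zero off $\mc H_{k-1}$, is a martingale difference with $|\eta_k|\le C$ and $\E_{k-1}|\eta_k|^2\le C\nu$. By \eqref{sum} and Lemmas \ref{freed} and \ref{local}, the last terms of \eqref{ric}, summed up to $k$, are $O(B/(t_kJ_k))$ w.o.p.

\emph{Step 2: the diagonal blocks.} Write $A^j(x)=\operatorname{diag}_l(\mc R_{lj}x)$. For a $2\times2$ matrix $x$,
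\begin{equation}\label{X0}
\begin{aligned}
\tr xX^0&=\tr xA_k+n^{-1}\tr GA\tilde GA^k(x),\\
\tr x\tilde X^0&=\tr x\tilde A_k+n^{-1}\tr GA^k(x)\tilde G\tilde A.
\end{aligned}
\end{equation}
Use Step 1 for the pair $(\zeta,\bar\zeta)$ and $A=\tilde A=\operatorname{diag}(\pm\mb I_2)$, and average \eqref{ric} over all choices of signs. This preserves the bounds on $\eta_k$, and $f_k$ becomes $n^{-1}\sum_l|G_k(z_k)_{ll}|^2$. By \eqref{X0} and the orthogonality of the signs, the average of $\|X^0\|^2+\|\tilde X^0\|^2$ is at most $C+Cn^{-2}v^{-2}\|G\|_{HS}^2\le C+C\nu/v^2$. Summing and using \eqref{shift}, we obtain w.o.p.
\begin{equation}\label{diag}
n^{-1}\sum_l|G_{ll}|^2\le C+CB/(tJ).
\end{equation}
The same holds for $\tilde G$.

\emph{Step 3: a closed recursion.} For $i,j>k$ define an operator $S_k^{ij}$ on $2\times2$ matrices by
\[
\tr(xS_k^{ij}y)=\tr(x\mc R_{ij}y)+f_k\big(A^j(y),A^i(x)\big).
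\]
For these test matrices, \eqref{X0} and \eqref{shift} give
\[
\tr X^0\tilde X^0=\tr(xS_{k-1}^{ik}S_{k-1}^{kj}y)+O(\nu/(tv)).
\]
Let $x,y$ run over $\mb I_2,\mb i_1,\mb i_2,\mb i_3$. Step 1 shows that w.o.p., for all $i,j>k$,
\begin{equation}\label{rec}
S_k^{ij}=\mc R_{ij}+\frac wn\sum_{l\le k}S_{l-1}^{il}S_{l-1}^{lj}+O\Big(\frac B{t_kJ_k}\Big).
\end{equation}

Define non-random operators $\bar S_k^{ij}$ by letting $(\delta_{ij}I-wn^{-1}\bar S_k^{ij})_{i,j>k}$ be the Schur complement of $I-w\mb R_k$ in $I-w\mb R_n$. The Neumann series gives
\[
\|\bar S_k^{ij}\|\le\sum_{m\ge0}(|w|\theta_k)^m=\frac1{|w|t_k}.
\]
Eliminating one more block gives
\[
\bar S_k^{ij}=\bar S_{k-1}^{ij}+\frac wn\bar S_{k-1}^{ik}\Big(I-\frac wn\bar S_{k-1}^{kk}\Big)^{-1}\bar S_{k-1}^{kj}.
\]
The inverse is $I+O(\nu)$, so $\bar S$ also satisfies \eqref{rec}. Taking determinants, with branches fixed by continuity from $w=0$, we also have
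\begin{equation}\label{pivot}
\mc C_k(w)-\mc C_{k-1}(w)=\frac w{2n}\Tr\bar S_{k-1}^{kk}+O(\nu^2)=O(\nu).
\end{equation}
The error $e_k=\max_{i,j>k}\|S_k^{ij}-\bar S_k^{ij}\|$ satisfies
\[
e_k\le\frac{CB}{nh^2t_k^2}+\sum_{l<k}\nu_l(2+t_le_l)e_l .
\]
Suppose that $t_le_l\le1/\log n$ for all $l<k$. Since
\[
\prod_{l<i<k}\big(1+(2+1/\log n)\nu_i\big)\le C(t_l/t_k)^2,
\]
Gronwall's inequality gives
\begin{equation}\label{ek}
e_k\le CB\log n/(t_kJ_k).
\end{equation}
By induction, \eqref{ek} holds as long as $J_k\ge\log^4n$.

\emph{Step 4: the covariance.} By Lemma \ref{scalar},
\[
Z=-n^{-1/2}y_{kk}+\sum_l(|q_l|^2-n^{-1})G_{ll}+2\sum_{l<m}\tr(\bar q_lG_{lm}q_m).
\]
Terms with different index sets are conditionally uncorrelated. The map $x\mapsto UxV$ on $2\times2$ matrices has trace $4\tr U\tr V$. We apply this with $U=\bar q_lG_{lm}q_m$ and $V=\bar q_m\tilde G_{ml}q_l$. For $l\ne m$ the conditional mean of the map is $x\mapsto n^{-2}\mc R_{kl}(G_{lm}(\mc R_{mk}x)\tilde G_{ml})$. Summing over $l\ne m$, halving, and using \eqref{shift}, we get
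\[
\E_{k-1}Z\tilde Z=\frac{\Tr S_{k-1}^{kk}}{2n}+O\Big(\frac1n+\frac\nu J+\frac1{n^2}\sum_l|G_{ll}\tilde G_{ll}|\Big).
\]
If $J\ge\log^4n$, the lemma follows from \eqref{diag}, \eqref{pivot} and \eqref{ek}. Otherwise $\nu\le\epsilon_k$, and it follows from \eqref{Z} and \eqref{pivot}.
\end{proof}

The last lemma concerns the smoothed counting function
\[
L_k(\zeta)=\Im\Big[\tr\log(z_k-\mb W_k)-k\log(-1/\zeta)-\frac{k^2\zeta^2}{2n}\Big],
\]
with principal logarithms. The subtracted terms equal $k$ times the integral of $\log(z_k-x)$ against the semicircular law of variance $\theta_k$. So the bracket, as a function of $z_k$, has derivative $-n\Delta_k(z_k)$. Put
\[
\xi_k(\zeta)=L_k(\zeta)-\E_{k-1}L_k(\zeta),\qquad
\Theta_k(\zeta,\tilde\zeta)=\tfrac12\Re\big[\mc C_k(\zeta\bar{\tilde\zeta})-\mc C_k(\zeta\tilde\zeta)\big].
\]

\begin{lemma}\label{mart}
Let $\zeta,\tilde\zeta\in\Omega_n$ have equal modulus. Then $|\xi_k|\le2\pi$, and w.o.p., uniformly in $k\le n$,
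\begin{gather}
L_k(\zeta)=\sum_{i\le k}\xi_i(\zeta)+O(K),\label{Lxi}\\
\E_{k-1}|\xi_k(\zeta)|^3+\big|\E_{k-1}\xi_k(\zeta)\xi_k(\tilde\zeta)-(\Theta_k-\Theta_{k-1})(\zeta,\tilde\zeta)\big|\le C\epsilon_k.\label{mom}
\end{gather}
\end{lemma}
\begin{proof}
Adding the $k$th row adds $\log(-1/g)$ to $\tr\log(z_k-\mb W_{k-1})$. The branch is the principal one, by continuation from $z=i\infty$. Both $-1/g$ and $-1/\zeta$ lie in the upper half-plane. Hence $\xi_k$ is the centered version of $\arg(\zeta/g)\in(-\pi,\pi)$, and $|\xi_k|\le2\pi$.

On $\mc H_{k-1}$, Taylor's formula gives
\[
L_k-L_{k-1}=\arg(\zeta/g)+\Im\Big[\zeta\delta+\frac{\zeta^2}{2n}(1+s')\Big]+O(\nu/J).
\]
By \eqref{g} and $2<p\le3$, the quantity
\[
r=\arg(\zeta/g)-\arg(1-\zeta\delta)+\Im(g_0Z)
\]
satisfies $|r|\le C\min(|Z|,|Z|^{p/2})$ and $r=-\frac12\Im(g_0Z)^2+O(|Z|^p)$. It follows that $\E_{k-1}|\xi_k|^3\le C\E_{k-1}|\xi_k|^p\le C\nu^{1+\gamma}$. Also $\xi_k+\Im(\zeta Z)$ has conditional $L^2$ norm at most $C\nu^{1/2}(B/J+\nu^{\gamma/2})$. Lemma \ref{cov}, applied to $(\zeta,\tilde\zeta)$ and $(\zeta,\bar{\tilde\zeta})$, now gives \eqref{mom}.

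The same expansions give
\[
\E_{k-1}L_k-L_{k-1}=\frac12\Im\Big[\frac{\zeta^2(1+s')}n-\zeta^2\E_{k-1}Z^2\Big]+O\Big(\frac{B^2\nu}J+\nu^{1+\gamma}\Big).
\]
The errors sum to $O(B^2/K)$. By \eqref{der}, the terms $\zeta^2(1+s')/n$ sum to $-\log(1-\theta_k\zeta^2)+O(1)$. By Lemma \ref{cov}, the terms $\zeta^2\E_{k-1}Z^2$ sum to $\mc C_k(\zeta^2)+O(\log\log n)$. Both main terms have bounded imaginary part, which proves \eqref{Lxi}.
\end{proof}

\section{Proof of Theorem \ref{main}}

We prove Theorem \ref{laplace} first. Put
\[
(\sigma_0,\sigma_1,\sigma_2,\sigma_3)=(0,a,b,1),\qquad(c_1,c_2,c_3)=(\sqrt2,1,1/\sqrt2),
\]
and $\ell_l=\sigma_l-\sigma_{l-1}$, so that $\Lambda_n(\lambda)=\sum_l\ell_l\psi(\lambda c_l)$. The function
\[
V(\sigma)=\tfrac14\big(\sigma+\min(\sigma,b)+2\min(\sigma,a)\big)
\]
has slope $c_l^2/2$ on $[\sigma_{l-1},\sigma_l]$. When $\tau\asymp n^{-\sigma}$, the right side of \eqref{logdet} is $2V(\sigma)\log n+O(1)$.

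\begin{proof}[Proof of Theorem \ref{laplace}]
\emph{Step 1: reduction to $L_n$.} If $z_n=x+iv$, then
\[
L_n(\zeta)=n\int\arg(z_n-y)\,d(F_n-F)(y).
\]
Integration by parts gives
\begin{equation}\label{low}
|L_n(\zeta)|\le T_n .
\end{equation}
For the converse we use a classical estimate of Pleijel's type. The angle $\varphi=\arg(z_n-y)-\pi1_{\{y>x\}}$ lies in $[-\pi/2,\pi/2]$, so
\[
\varphi=\sin\varphi\cos\varphi+O(\sin^2\varphi)=-v\Re\frac1{y-z_n}+O\Big(v\Im\frac1{y-z_n}\Big).
\]
On $\mc H_n$, for $\zeta\in\Omega_n$ with $J_n=K$, it follows that
\[
L_n(\zeta)=-\pi n(F_n-F)(x)+O(K).
\]
Let $\mc Z$ be the curve
\[
\zeta=re^{i\phi},\qquad r^2=1-\frac K{n\sin^2\phi},\qquad\phi_0\le\phi\le\pi-\phi_0,
\]
where $\phi_0=\arcsin\big((K/n)^{1/3}\big)$. On this curve $J_n=K$ and $|d\zeta/d\phi|\le C$. The points $x=-(r+r^{-1})\cos\phi$ cover $[-2\cos\phi_0,2\cos\phi_0]$, whose complement has $F$-mass $O(K/n)$. Since $F_n$ is monotone,
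\begin{equation}\label{up}
T_n\le\sup_{\mc Z}|L_n|+CK\qquad\text{on }\mc H_n .
\end{equation}

\emph{Step 2: the upper bound for $\lambda>0$.} Put $k_0=0$ and $k_l=\lfloor n+1-n^{1-\sigma_l}\rfloor$ for $l=1,2,3$. Then $k_3=n$, $1-\theta_{k_l}+n^{-1}\asymp n^{-\sigma_l}$, and $t_{k_l}\ge n^{-\sigma_l}$ on $\mc Z$. On $\mc H_n$, \eqref{stab} gives
\[
\Big|\frac{dL_k}{d\phi}\Big|\le CB\,\frac{t_k+h}{v_k}\le CB\Big(\frac1{\sin\phi}+n^{\sigma_l}\Big),\qquad k\le k_l .
\]
Starting from $\mc P_0=\{\mc Z\}$, choose nested partitions $\mc P_l$ of $\mc Z$ into arcs of length at most $1$ in the metric $(1/\sin\phi+n^{\sigma_l})\,d\phi$. This can be done so that each arc of $\mc P_{l-1}$ contains at most $Cn^{\ell_l}\log n$ arcs of $\mc P_l$. Pick a point $\zeta_I$ in each arc $I$.

Let $\mc A_k\in\mc F_{k-1}$ be the event that \eqref{mom} holds at step $k$ for all pairs $(\zeta_I,\zeta_I)$. Let $\mc G_n$ be the event that $\mc H_n$ and all $\mc A_k$ hold, and that \eqref{Lxi} holds for all $\zeta_I$ and $k$. It has overwhelming probability. For $I\in\mc P_l$ put
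\[
X_l(I)=\sum_{k_{l-1}<k\le k_l}\xi_k(\zeta_I)1_{\mc A_k}.
\]
On $\mc G_n$, \eqref{up} gives
\begin{equation}\label{tree}
T_n\le\max_{I_1\supset I_2\supset I_3}|X_1(I_1)+X_2(I_2)+X_3(I_3)|+CK .
\end{equation}
Apply \eqref{mono} with $w=\zeta^2$ and \eqref{logdet} with $w=|\zeta|^2$. Adding $1-|\zeta|^2$ to both terms of a ratio larger than $1$ only decreases it, so
\[
(\Theta_{k_l}-\Theta_{k_{l-1}})(\zeta,\zeta)\le\big(V(\sigma_l)-V(\sigma_{l-1})\big)\log n+C=\tfrac12c_l^2\ell_l\log n+C .
\]
The $\xi_k$ are bounded. Hence \eqref{mom} and \eqref{eps} imply, for each fixed real $\alpha$,
\[
\E_{k_{l-1}}e^{\alpha X_l(I)}\le n^{\alpha^2c_l^2\ell_l/4+o(1)} .
\]
Take $\alpha_l=\max(\lambda,2/c_l)$, which is nondecreasing in $l$. Let $N_l$ be the $\ell^{\alpha_l}$ norm of $\exp(X_1+\dots+X_l)$ as a function on $\mc P_l$, with $N_0=1$. Since $\ell^\alpha$ norms decrease in $\alpha$,
\[
\E_{k_{l-1}}N_l^{\alpha_l}\le n^{\ell_l(1+\alpha_l^2c_l^2/4)+o(1)}N_{l-1}^{\alpha_l}.
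\]
Now $\lambda/\alpha_l\le1$ and $(\lambda/\alpha_l)(1+\alpha_l^2c_l^2/4)=\psi(\lambda c_l)$. Three applications of Jensen's inequality give $\E N_3^\lambda\le n^{\Lambda_n(\lambda)+o(1)}$. The same argument applies to $-X_l$, so \eqref{tree} yields
\begin{equation}\label{upper}
\E[e^{\lambda T_n};\mc G_n]\le n^{\Lambda_n(\lambda)+o(1)},\qquad\lambda>0 .
\end{equation}

\emph{Step 3: comparison with a Gaussian tree.} Fix $\lambda\ne0$, $\alpha>0$ and an integer $N$. Let $Q=\lfloor n^{1/N}\rfloor$. To each word $d\in\{0,\dots,Q-1\}^N$ attach the point
\[
\zeta_d=\Big(1-\frac{\log n}n\Big)^{1/2}e^{i\phi_d}\in\Omega_n,\qquad\phi_d=\frac\pi6+\sum_{j=1}^N\frac{d_j}{(4Q)^j}\in\Big[\frac\pi6,\frac\pi3\Big].
\]
Regard $\xi_k$ as the vector $(\xi_k(\zeta_d))_d$, and compute $\epsilon_k$ with the smallest $\Im\zeta_d$. Now let $\mc A_k\in\mc F_{k-1}$ be the event that \eqref{mom} holds at step $k$ for all pairs of these points. Let $\Gamma_k$ be the conditional covariance matrix of $\xi_k$ at one fixed outcome in $\mc A_k$. It is non-random and positive semidefinite, with entries $O(\nu_k)$. Throughout $\mc A_k$ it differs from the conditional covariance by $O(\epsilon_k)$ in each entry. Take independent vectors $Y_k\sim\mc N(0,\Gamma_k)$, independent of $\mb W$, and set
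\[
\xi_k^\circ=\xi_k1_{\mc A_k}+Y_k1_{\mc A_k^c},\qquad X=\sum_{k\le n}\xi_k^\circ,\qquad Y=\sum_{k\le n}Y_k .
\]
By \eqref{Lxi} and \eqref{low},
\begin{equation}\label{XT}
\max_dX_d\le T_n+CK\qquad\text{w.o.p.}
\end{equation}

Consider $\Phi(x)=(\sum_de^{\alpha x_d})^{\lambda/\alpha}$. It differs from $e^{\lambda\max x}$ by a factor of at most $n^{|\lambda|/\alpha}$. Write $\pi_d=e^{\alpha x_d}/\sum_{d'}e^{\alpha x_{d'}}$. Differentiation gives, with $C=C(\lambda,\alpha)$ and $j\le4$,
\[
\sum_{d_1,\dots,d_j}|\partial_{d_1}\cdots\partial_{d_j}\Phi|\le C\Phi,\qquad|D^3\Phi[u,u,u]|\le C\Phi\sum_d\pi_d|u_d|^3 .
\]
A shift of $x$ with bounded coordinates changes $\Phi$ and each $\pi_d$ by bounded factors. On $\mc A_k$, Taylor's formula and \eqref{mom} therefore give, for every $x$,
\[
\E_{k-1}\Phi(x+\xi_k)=\Phi(x)\big(1+O(\epsilon_k)\big)+\frac12\sum_{d,d'}(\Gamma_k)_{dd'}\partial_d\partial_{d'}\Phi(x).
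\]
The same formula holds for $\E\Phi(x+Y_k)$, because $H(u)=\E\Phi(x+\sqrt u\,Y_k)$ satisfies $|H'|\le C\nu_kH$ and $|H''|\le C\nu_k^2H$. Thus replacing $\xi_k^\circ$ by $Y_k$ in $\sum_{i\le k}\xi_i^\circ+\sum_{i>k}Y_i$ changes the expectation of $\Phi$ by a factor $1+O(\epsilon_k)$. By \eqref{eps},
\[
\E\Phi(X)=n^{o(1)}\E\Phi(Y).
\]

If $d$ and $d'$ share exactly $j<N$ initial digits, then
\[
\tfrac12(4Q)^{-j-1}\le|\phi_d-\phi_{d'}|\le(4Q)^{-j}.
\]
By \eqref{logdet}, $\Re\mc C_n(\zeta_d\zeta_{d'})=O(1)$ and
\[
\E Y_dY_{d'}=\big(V(j/N)+O(1/N)\big)\log n ,
\]
with an absolute implied constant for large $n$. This also holds for $d=d'$, with $j=N$.

Define $\hat c_j>0$ by $\hat c_j^2/2=N(V(j/N)-V((j-1)/N))$. Put independent $\mc N(0,\frac12\hat c_j^2\log Q)$ weights on the edges at level $j$ of the $Q$-ary tree, and let $\hat Y_d$ be their sum along $d$. The covariances of $Y$ and $\hat Y$ differ by $O(N^{-1}\log n)$ in each entry. Gaussian interpolation, with the bound on second derivatives, gives $|\log\E\Phi(Y)-\log\E\Phi(\hat Y)|\le C(\lambda,\alpha)N^{-1}\log n$. Altogether,
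\begin{equation}\label{comp}
\Big|\log\frac{\E e^{\lambda\max X}}{\E e^{\lambda\max\hat Y}}\Big|\le\Big(\frac{2|\lambda|}\alpha+\frac{C(\lambda,\alpha)}N+o(1)\Big)\log n .
\end{equation}

\emph{Step 4: the remaining bounds.} Descend the tree by always taking the largest weight. This shows that $\max\hat Y\ge M_1+\dots+M_N$, where the $M_j$ are independent and $M_j$ is the maximum of $Q$ independent weights of level $j$. Gaussian tails give
\begin{align*}
\P(M_j>u\hat c_j\log Q)&=Q^{1-u^2+o(1)},&&u\ge1,\\
\P(M_j\le u\hat c_j\log Q)&\le\exp(-Q^{1-u^2+o(1)}),&&0<u<1 .
\end{align*}
For $\lambda>0$, the choice $u=\max(1,\lambda\hat c_j/2)$ gives $\E e^{\lambda M_j}\ge Q^{\psi(\lambda\hat c_j)+o(1)}$. For $\lambda<0$, the second estimate and the Cauchy--Schwarz inequality give the reverse bound. Moreover $N^{-1}\sum_j\psi(\lambda\hat c_j)=\Lambda_n(\lambda)+O(1/N)$, since at most two levels straddle a change of slope of $V$.

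Given $\varepsilon>0$, choose $\alpha$ and then $N$ large in \eqref{comp}. We obtain
\[
\E e^{\lambda\max X}\ge n^{\Lambda_n(\lambda)-\varepsilon}\ \ (\lambda>0),\qquad\E e^{\lambda\max X}\le n^{\Lambda_n(\lambda)+\varepsilon}\ \ (\lambda<0).
\]
By \eqref{comp} with $2\lambda$ in place of $\lambda$, $\E e^{2\lambda\max X}\le n^C$. So the failure of $\mc G_n$ or of \eqref{XT} contributes $O(n^{-D})$, for every $D$, to these expectations. For $\lambda<0$ it also contributes $O(n^{-D})$ to $\E e^{\lambda T_n}$, as $T_n\ge0$. Hence \eqref{XT} gives the lower bound of the theorem for $\lambda>0$ and the upper bound for $\lambda<0$.

Finally, $\Lambda_n(\lambda)=\lambda\kappa_n$ for $\lambda\le\sqrt2$. Thus \eqref{upper} with $\lambda=1$ shows that $T_n\le(\kappa_n+\varepsilon)\log n$ with probability tending to one. This gives the lower bound for $\lambda<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
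Markov's inequality and Theorem \ref{laplace}, with a large negative $\lambda$, give the first assertion of (2). For the second, it suffices to consider subsequences along which $a_n$, $b_n$ and $x=x_n$ converge. Then $\Lambda_n$ converges locally uniformly to a differentiable function $\Lambda$, and $\kappa_n$ to some $\kappa$. Since $\Lambda_n(\lambda)\ge\lambda^2/8$ for $\lambda\ge0$, the functions $I_n$ converge locally uniformly to a continuous nondecreasing function $I$. It vanishes up to $\kappa$ and equals the Legendre transform of $\Lambda$ from $\kappa$ on. Lemma \ref{GE}, applied to the law of $T_n$ given $\mc G_n$, completes the proof of (2).

For $x\ge\kappa_n$, the supremum defining $I_n(x)$ is attained at some $\lambda\ge\sqrt2$. Therefore
\begin{equation}\label{slope}
I_n(x+\varepsilon)\ge I_n(x)+\sqrt2\,\varepsilon,\qquad x\ge\kappa_n,\ \varepsilon>0 .
\end{equation}
So (2) implies convergence in probability. It also implies convergence in $L^1$, because $T_n\le\pi n$ and $I_n(x)\ge3$ for a fixed large $x$. This proves (1).

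We next check that $I_n(\kappa_n^*)=1$. The graph of $I_n$ beyond $\kappa_n$ is parametrized by
\[
x=\sum_l\ell_l\max(c_l,\lambda c_l^2/2),\qquad I_n(x)=\sum_l\ell_l(\lambda^2c_l^2/4-1)_+ .
\]
The second sum equals $a\le1$ at $\lambda=2$, and $2a+b$ at $\lambda=2\sqrt2$. If $2a+b\le1$, it equals $1$ at $\lambda=4/\sqrt{1+2a+b}$. Otherwise it equals $1$ at $\lambda=2\sqrt{(1+b)/(a+b)}$. In both cases $x=\kappa_n^*$.

By (2) and \eqref{slope}, the series $\sum_n\P(T_n>(\kappa_n^*+\varepsilon)\log n)$ converges for $\varepsilon>0$ and diverges for $\varepsilon<0$. The two Borel--Cantelli lemmas give the assertions on the upper limit. The lower limit is at least $0$ by (2). It is at most $0$ because (1) gives an almost surely convergent subsequence.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $y$ have the common law, and let $\mathbb F$ be $\R$ or $\CC$. If $\beta\le\dim_\R\mathbb F$, a constant choice of $u_j$ gives $d_{\mathbb F}=0$. Conversely, suppose that $d_{\mathbb F}\to0$ along a subsequence. Averaging over triples $j<k<l$ and using compactness, we find unit quaternions $u_1,u_2,u_3$ such that $u_1y\bar u_2$, $u_2y\bar u_3$ and $u_1y\bar u_3$ lie in $\mathbb F$ almost surely. Then
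\[
|y|^2u_1y\bar u_1=(u_1y\bar u_2)(u_2y\bar u_3)\overline{(u_1y\bar u_3)}\in\mathbb F,
\]
so $\beta\le\dim_\R\mathbb F$. Hence $(a_n,b_n)$ tends to $(1,1)$, $(0,1)$ or $(0,0)$ according as $\beta=1$, $2$ or $4$.
\end{proof}

\end{document}
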